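\documentclass[12pt,a4paper]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}

\title[Endemic dynamics under regional vaccination]{Arbitrary endemic dynamics under regional vaccination in a fractional SIR model with slowly moving infectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the long-time effect of vaccinating a fixed region of a bounded planar domain at a constant rate. The model is an SIR system with births, mass action incidence, constant coefficients and diffusion of order $\sigma\in(1/2,1]$. We assume that the disease is endemic without vaccination and is eliminated by nationwide vaccination. We prove that, when the infected diffuse slowly enough, the shape of the region alone can impose any prescribed finite-dimensional dissipative dynamics, up to a $C^1$-small error, on an invariant manifold that attracts every nonnegative solution with infection present. Any finite number of stable endemic states, stable cycles and chaotic attractors all occur. Moreover, one can construct finitely many districts for which the dynamics is prescribed independently for every selection of districts to vaccinate. In particular, enlarging the vaccinated region can multiply the endemic prevalence by an arbitrarily large factor. These phenomena occur near the elimination threshold, with a prevalence of the order of the small diffusion coefficient.
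\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the long-time behaviour of the system
\begin{equation}\label{sys}
\begin{aligned}
\frac{\partial S}{\partial t}&=-d_1(-\Delta_N)^\sigma S-\beta SI-a_1S+b-U\chi_\omega(x)S,\\
\frac{\partial I}{\partial t}&=-d_2(-\Delta_N)^\sigma I+\beta SI-a_2I,
\end{aligned}
\end{equation}
in a bounded domain $\Omega\subset\R^2$. Here $S$ and $I$ are the densities of susceptible and infected individuals, and $(-\Delta_N)^\sigma$ is the spectral Neumann fractional Laplacian. Susceptibles are vaccinated at the rate $U$ in the region $\omega\subset\Omega$, and nowhere else. A constant treatment rate may be included in $a_2$. We call $\int_\Omega I\,dx$ the \emph{prevalence}.

Without diffusion, births, deaths and vaccination, \eqref{sys} is the model of Kermack and McKendrick \cite{KM}; a diffusive version was analysed by Webb \cite{Webb}. Laaroussi and Rachik \cite{LR} studied regional vaccination for $\sigma=1$. Ahmad \cite{Ahmad} introduced the fractional regional control problem, considered its optimality conditions on a finite horizon, and simulated the mass action case for $\sigma=1,\,0.8,\,0.55$ with $d_2<d_1$. Those simulations support the proposal to replace a nationwide campaign by a regional one.

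The proposal raises two questions. What does the epidemic eventually do under a regional campaign? Does it help to add a district to the campaign? For a spatially constant vaccination rate the answers are classical. If an endemic equilibrium $(S^*,I^*)$ exists, then $\int_\Omega(S-S^*\log S+I-I^*\log I)\,dx$ is a Lyapunov functional, which excludes other endemic equilibria and cycles, and $I^*$ decreases as the rate increases.

Much less is known once the coefficients depend on $x$. For an SIS model, Allen et al. \cite{ABLN} proved uniqueness of the endemic equilibrium and left its stability open; see also Bai et al. \cite{BDLZ}. Li, Peng and Wang \cite{LPW} treated an SIS model with births and mass action, and obtained global stability in a homogeneous environment and asymptotic profiles in a heterogeneous one. Recently Lou and Xin \cite{LX} constructed Hopf bifurcations in a diffusive predator--prey system by a choice of heterogeneous reaction coefficients. Chaos under vaccination is known for models with seasonal forcing \cite{CR}.

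We show that, for slowly moving infectives, neither question has a general answer: every dynamics occurs, and it can depend on the selected districts in an arbitrary way.

The closest earlier results belong to the method of realization of vector fields, due to Pol\'a\v cik \cite{Pol} and developed in \cite{PR,DP}. Vakulenko \cite{Vak} realized structurally stable dynamics in reaction--diffusion systems by choosing external sources and diffusion coefficients. Kozlov and Vakulenko \cite{KV} obtained chaos in large Lotka--Volterra systems. We also use two other known ideas: prescribing the bottom of a spectrum by weakly coupled wells \cite{CdV}, and approximating a flow by a network \cite{FN}. In our problem the equation for $I$ has no source and no free coefficient, and for each small $d_2$ only a set is chosen. Furthermore, the conclusion is global: it describes all solutions, and not only those near an invariant manifold.

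\subsection*{Model assumptions}
Throughout the paper the following data are fixed.
\begin{enumerate}
\item $\Omega\subset\R^2$ is a bounded connected Lipschitz domain, and $1/2<\sigma\le1$.
\item $d_1,a_1,a_2,b,\beta,U$ are positive constants such that
\begin{equation}\label{H}
a_1<\frac{\beta b}{a_2}<a_1+U .
\end{equation}
\end{enumerate}
Condition \eqref{H} says that the reproduction number is larger than $1$ for $\omega=\emptyset$ and smaller than $1$ for $\omega=\Omega$. It holds for the parameters simulated in \cite{Ahmad}. We put $a=\beta b/a_2$, and denote by $\bar u=a-a_1\in(0,U)$ the critical nationwide rate.

A solution is \emph{admissible} if $S(0),I(0)\in L^\infty(\Omega)$ are nonnegative and $I(0)\not\equiv0$. Such solutions are global, since $0\le S\le\max(\|S(0)\|_\infty,b/a_1)$ and the second equation is linear in $I$. An \emph{endemic equilibrium} is a stationary admissible solution.

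\begin{theorem}\label{main}
Let $n\ge1$, $\ell\ge0$, $\varepsilon>0$, and let $\cB\subset(0,\infty)^n$ be a closed ball. For each $J\subset\{1,\dots,\ell\}$ let $X_J$ be a $C^1$ vector field on $\cB$ pointing strictly inwards on $\partial\cB$. Then there are $d_*,\nu,\kappa>0$ such that for every $d_2\in(0,d_*)$ there are pairwise disjoint sets $O_0,\dots,O_\ell\subset\Omega$, each a finite union of rectangles, with the following property.

For each $J$, consider \eqref{sys} with $\omega=\omega_J:=O_0\cup\bigcup_{l\in J}O_l$. There are a $C^1$ embedding $\Theta=(\Theta^S,\Theta^I):\cB\to L^\infty(\Omega)^2$ and a $C^1$ field $Y$ on $\cB$, pointing strictly inwards, with $\|Y-X_J\|_{C^1(\cB)}<\varepsilon$, such that:
\begin{enumerate}
\item[(i)] if $p'=Y(p)$, then $t\mapsto\Theta(p(\nu d_2t))$ solves \eqref{sys};
\item[(ii)] every admissible solution converges exponentially in $L^\infty(\Omega)^2$, as $t\to\infty$, to one of the solutions in {\rm(i)};
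\item[(iii)] $\Theta$ maps orbits of $Y$ that lie in $\cB$ for all real times to positive solutions, and maps asymptotically stable compact invariant sets to asymptotically stable sets;
\item[(iv)] $\big|(\kappa d_2)^{-1}\int_\Omega\Theta^I(p)\,dx-p_1\big|<\varepsilon$ for all $p\in\cB$.
\end{enumerate}
\end{theorem}

The case $\ell=0$ concerns a single region. We note that the theorem includes the classical Laplacian.

The proof concentrates the infection on thin neighbourhoods of segments. Such a focus \emph{feels} a shortage of susceptibles through the square of its profile, but \emph{causes} the shortage through the profile itself. By varying the width along the segment, these two densities can be chosen independently. The foci then compete through an essentially arbitrary nonnegative matrix, although all the underlying operators are symmetric.

Section \ref{s:pre} collects the tools. In Section \ref{s:ode} we realize the fields $X_J$ by competitive systems with immigration. In Section \ref{s:foci} we construct the foci, and in Section \ref{s:proof} we construct the regions and prove Theorem \ref{main}. Section \ref{s:disc} gives the consequences and shows that some smallness of $d_2$ is necessary.

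\section{Preliminaries}\label{s:pre}

We write $A=(-\Delta_N)^\sigma$ for the spectral power of the Neumann Laplacian, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\Omega)$. The following facts come by subordination from the two-sided Gaussian bounds for the Neumann heat kernel \cite{GS}. The semigroup $e^{-tA}$ is Markov and Feller, its kernel is bounded below for $t\ge t_0>0$, and
\begin{equation}\label{ultra}
\|e^{-tA}\|_{L^1\to L^\infty}\le C(1+t^{-1/\sigma}).
\end{equation}
For $\sigma<1$ the form of $A$ is $\frac12\iint(v(x)-v(y))^2K(x,y)\,dx\,dy$, where $K$ is continuous off the diagonal and $K(x,y)\asymp|x-y|^{-2-2\sigma}$.

For measurable $0\le u\le U$ put
\[
L_u=d_1A+a_1+u,\qquad G_u=L_u^{-1},\qquad G=G_{\bar u}=(d_1A+a)^{-1}.
\]
The kernel $G(x,y)$ is continuous off the diagonal and tends to $\infty$ as $|x-y|\to0$. Since $\sigma>1/2$, it is at most $C|x-y|^{-\gamma}$ for some $\gamma<1$. Hence, for every segment $\Gamma\subset\Omega$,
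\begin{equation}\label{line}
\sup_x\int_{\Gamma\cap\{|y-x|<r\}}G(x,y)\,ds_y\le Cr^{1-\gamma}.
\end{equation}
We fix $\alpha\in(1/(2\sigma),1)$. The kernel of $e^{-tL_u}$ lies between those of $e^{-(a_1+U)t}e^{-d_1tA}$ and $e^{-a_1t}e^{-d_1tA}$. Therefore, uniformly in $u$,
\begin{equation}\label{Gu}
G_u(x,y)\ge c>0,\qquad \|L_u^{-\alpha}\|_{L^2\to L^\infty}\le C .
\end{equation}

\begin{lemma}\label{weak}
If $0\le u_j\le U$ and $u_j\to u$ weakly-$*$ in $L^\infty$, then $\|G_{u_j}-G_u\|_{L^2\to L^\infty}\to0$.
\end{lemma}
\begin{proof}
We have $G_{u_j}-G_u=G_u(u-u_j)G_{u_j}$. If $\|f_j\|\le1$, then $G_{u_j}f_j$ is bounded in $D(A)$, hence precompact in $L^2$. So $(u-u_j)G_{u_j}f_j\rightharpoonup0$ in $L^2$. Finally, $G_u=L_u^{-\alpha}L_u^{\alpha-1}$ is compact from $L^2$ to $L^\infty$.
\end{proof}

The next identity is the ground state representation; see \cite{FS}.

\begin{lemma}\label{gsr}
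Let $\varphi>0$ be the sum of a positive constant and a function in $C_c^\infty(\Omega)$, and let $W=A\varphi/\varphi$. For $v=\varphi z\in D(A^{1/2})$,
\[
\langle(A-W)v,v\rangle=
\begin{cases}
\frac12\iint(z(x)-z(y))^2\varphi(x)\varphi(y)K(x,y)\,dx\,dy,&\sigma<1,\\[2pt]
\int\varphi^2|\nabla z|^2\,dx,&\sigma=1 .
\end{cases}
\]
\end{lemma}

Here $W$ and $AW$ are bounded. Indeed, $A\varphi$ belongs to the domain of every power of $A$ and is smooth in $\Omega$, and $W$ is a multiple of $A\varphi$ plus a function in $C_c^\infty(\Omega)$.

We shall also use two standard invariant manifold theorems.

\begin{lemma}[{\cite[Section 6.1]{Henry}, \cite{FST,CLS}}]\label{IM}
Given $C_1,\theta>0$, there is $\Lambda_0$ with the following property. Let $\cL\ge\Lambda_0$ be self-adjoint in a Hilbert space $\cX$, and let $\cX^\alpha=D(\cL^\alpha)$ with $\|w\|_\alpha=\|\cL^\alpha w\|_\cX$. Let $(\mathsf f,\mathsf g):\R^{N+1}\times\cX^\alpha\to\R^{N+1}\times\cX$ have $C^2$ norm at most $C_1$. Then
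\[
m'=\mathsf f(m,w),\qquad w'+\cL w=\mathsf g(m,w)
\]
has an invariant graph $w=\Xi(m)$ with $\|\Xi\|_{C^1(\R^{N+1};\cX^\alpha)}\le\theta$. Every solution is at distance at most $Ce^{-\tau}\|w(0)-\Xi(m(0))\|_\alpha$, at time $\tau\ge0$, from some solution on the graph.
\end{lemma}

\begin{lemma}[\cite{Fen,HPS}]\label{NH}
Let $\mathsf g(p,\zeta)$ be smooth for $p$ in a torus and $\zeta$ in a Euclidean space. Suppose that $\mathsf g(p,0)=0$ and that the eigenvalues of $\partial_\zeta\mathsf g(p,0)$ have negative real parts. Given $\theta\in(0,1)$, there is $\rho>0$ such that every field sufficiently $C^1$-close to $(0,\mathsf g)$ on $\{|\zeta|\le1\}$ has an invariant graph $\zeta=\Xi(p)$ with $\|\Xi\|_{C^1}\le\theta$. Every orbit starting in $\{|\zeta|<\rho\}$ stays in $\{|\zeta|\le\theta\}$, and is at distance at most $Ce^{-c\tau}|\zeta(0)-\Xi(p(0))|$ from some orbit on the graph.
\end{lemma}

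\section{Competitive systems with immigration}\label{s:ode}

For $J\subset\{1,\dots,\ell\}$ let $F_J$ be the vector field of the system
\begin{equation}\label{LV}
y_j'=\sum_{k\ne j}B_{jk}y_k+y_j\Big(r_j-\sum_{l\in J}D_{jl}-\sum_kQ_{jk}y_k\Big),\qquad 0\le j\le N .
\end{equation}
The coefficients do not depend on $J$.

\begin{proposition}\label{ode}
For the data of Theorem \ref{main} there are $N\ge n$, a compact set $\cK_1\subset(0,\infty)^{N+1}$, a vector $r$ with $r_0\ge2$, and nonnegative matrices $B^0,Q^0,D^0$ such that
\[
B^0_{j0}=1,\qquad Q^0_{j0}=Q^0_{0j}=0\quad(j\ge1),\qquad D^0_{0l}=0,
\]
all other $B^0_{jk}$ vanish, and the following holds.

Let $B>0$, $Q\ge0$ and $D$ be sufficiently close to $B^0,Q^0,D^0$, and let $\cK\subset[0,\infty)^{N+1}\setminus\{0\}$ be compact. Then there are $R_*,\theta_*>0$ such that, whenever $\|Z-F_J\|_{C^1(|y|\le R_*)}\le\theta_*$, there are a $C^1$ map $\Upsilon:\cB\to\cK_1$ with $(\Upsilon_1,\dots,\Upsilon_n)(p)=p$, and a strictly inward field $Y$ with $\|Y-X_J\|_{C^1(\cB)}<\varepsilon$, for which:
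\begin{enumerate}
\item[(a)] $\Upsilon$ maps orbits of $Y$ to orbits of $Z$, and preserves asymptotic stability of compact invariant sets;
\item[(b)] every orbit of $Z$ that starts within $\theta_*$ of $\cK$ stays in $\{|y|<R_*\}$ and converges exponentially to the image of an orbit of $Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1. Approximation.} Let $p^*$ be the centre of $\cB$. With a cutoff in a slightly larger ball, glue $X_J$ to the field with components $1-p_i/p_i^*$. We obtain an extension to $[0,\infty)^n$ that satisfies $(p-p^*)\cdot X_J\le-c(1+|p|^2)$ outside the interior of $\cB$. It has the form
\[
X_{J,i}(p)=1+p_i\big(-1/p_i^*+\Psi_i(p,\mathbf 1_J)\big),
\]
where $\mathbf 1_J\in\{0,1\}^\ell$ is the indicator of $J$, and the $\Psi_i$ are compactly supported $C^1$ functions on $[0,\infty)^{n+\ell}$.

Each such $\Psi(\xi)$ can be approximated, uniformly on the orthant together with its gradient, by linear combinations of functions $(1+w\cdot\xi)^{-1}$ with $w\in(0,\infty)^{n+\ell}$. To see this, note that $e^{\sum\xi_i}\Psi$ is a $C^1$ function of $(e^{-\xi_i})_i\in[0,1]^{n+\ell}$. Approximating it by polynomials reduces the claim to $\Psi=e^{-s}$, $s=w\cdot\xi$. Now $e^{-s}$ is the limit of $(1+s/j)^{-j}$, uniformly on $[0,\infty)$ with its derivative. The latter function is a multiple of a $\lambda$-derivative of $(\lambda+s)^{-1}$, hence a limit of difference quotients in the same norm.

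Thus we can choose finitely many $w_k$, numbers $c^\pm_{ik}\ge0$ and a small $\iota>0$ such that, with $z_k^*(p)=(1+w_k\cdot(p,\mathbf 1_J))^{-1}$, the fields
\[
\hat X_{J,i}(p)=1+p_i\Big(-1/p_i^*-\iota p_i+\sum_k(c^+_{ik}-c^-_{ik})z_k^*(p)\Big)
\]
satisfy $\|\hat X_J-X_J\|_{C^1(\cB)}<\varepsilon/2$ and
\begin{equation}\label{inward}
(p-p^*)\cdot\hat X_J(p)\le-c\quad\text{on }[0,\infty)^n\setminus\operatorname{int}\cB .
\end{equation}
For \eqref{inward} we used that $-\iota\sum_i(p_i-p_i^*)p_i^2\le C\iota$ on the orthant.

\textbf{Step 2. The unperturbed system.} Fix $P\ge2+\max_i\sum_kc^+_{ik}$. For large $L\ge2$ consider
\begin{equation}\label{net}
\begin{aligned}
y_0'&=Ly_0(1-y_0),\\
p_i'&=y_0+p_i\Big(P-1/p_i^*-\iota p_i-x_i-\sum_kc^-_{ik}z_k\Big),\\
x_i'&=y_0+Lx_i\Big(P-x_i-\sum_kc^+_{ik}z_k\Big),\\
z_k'&=L\big(y_0-(1+w_k\cdot(p,\mathbf 1_J))z_k\big).
\end{aligned}
\end{equation}
In the variables $y=(y_0,p,x,z/L)$ this has the form \eqref{LV}, and it defines $r,B^0,Q^0,D^0$. Put $x_i^*(p)=P-\sum_kc^+_{ik}z_k^*(p)\ge2$ and
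\[
\zeta=(y_0-1,\ z-z^*(p),\ x-x^*(p)).
\]
The equation for $p$ does not contain $L$, and it is $p'=\hat X_J(p)$ when $\zeta=0$.

In the time $L\tau$, the field \eqref{net} is $(0,\mathsf g(p,\zeta))+O(1/L)$ in $C^1_{\rm loc}$. Here $\mathsf g(p,0)=0$, and $\partial_\zeta\mathsf g(p,0)$ is triangular with diagonal entries $-1$, $-1/z_k^*$, $-x_i^*$. To apply Lemma \ref{NH}, embed a neighbourhood of $\cB$ in a torus, and compose the $p$-dependence with a smooth map from the torus to a slightly larger ball that is the identity near $\cB$. Choose $\theta$ in that lemma so small that, for $|\zeta|\le\theta$, the $p$-component of the field points strictly inwards near $\partial\cB$, and the field induced on the graph is within $\varepsilon/4$ of $\hat X_J$ in $C^1$.

Consequently, for large $L$, every $Z$ sufficiently $C^1$-close to \eqref{net} has a graph $\Upsilon$ over $\cB$ that satisfies (a). For small $\theta$ these graphs lie in one compact set $\cK_1\subset(0,\infty)^{N+1}$. The convergence in (b) holds for every orbit that enters the open set
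\[
\mathcal U=\{p\in\operatorname{int}\cB,\ |\zeta|<\rho\}.
\]

We claim that, for large $L$, every nonnegative orbit of \eqref{net} with $y_0(0)>0$ enters $\mathcal U$. Scalar comparison gives successively
\[
y_0\to1,\quad\limsup z_k\le1,\quad 2\le\liminf x_i\le\limsup x_i\le P+1,\quad\limsup p_i\le C,
\]
with $C$ independent of $L$. Thus eventually $|p'|\le C$, and
\begin{align*}
(z_k-z_k^*)'&=-L(z_k-z_k^*)/z_k^*+L(y_0-1)+O(1),\\
(x_i-x_i^*)'&=-Lx_i\Big(x_i-x_i^*+\sum_kc^+_{ik}(z_k-z_k^*)\Big)+O(1).
\end{align*}
Hence $\limsup|\zeta|\le C/L$, and eventually $p'=\hat X_J(p)+O(1/L)$. The claim follows from \eqref{inward}. We now fix $L$.

\textbf{Step 3. Perturbation.} For each $j$, either $Q^0_{jj}>0$ or $r_j<0$. Also $Q^0_{00}>0$, and $B^0_{jk}=0$ for $k\ne0$. So for all nearby coefficients with $B>0$ and $Q\ge0$, nonnegative orbits of \eqref{LV} satisfy $(\sum y_j)'\le C-c\sum y_j$, with uniform constants. A nonzero orbit has $y_0>0$ at positive times, because $B_{0k}>0$. Its equation for $y_0$ then gives $\liminf y_0\ge3/4$. Hence every nonzero nonnegative orbit enters one fixed compact set
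\[
\cK_0=\Big\{y\ge0:\ y_0\ge1/2,\ \sum y_j\le C\Big\}.
\]
By Step 2 and compactness, for sufficiently close coefficients all orbits from $\cK_0$ enter $\mathcal U$. So all orbits of $F_J$ from $\cK$ enter $\mathcal U$. By compactness again they do so in bounded time, and the same is true for nearby fields and nearby initial points. This proves (b).
\end{proof}

\section{Construction of the foci of infection}\label{s:foci}

A \emph{configuration} consists of disjoint compact segments $\Gamma_0,\dots,\Gamma_N\subset\Omega$ and smooth positive functions $f_j,g_j$ on $\Gamma_j$, with $\int_{\Gamma_j}f_j=1$. We associate with it the matrix
\[
\mathsf Q_{jk}=\int_{\Gamma_j}\int_{\Gamma_k}G(x,y)f_j(x)g_k(y)\,ds_y\,ds_x
\]
and the symmetric matrix $M$ of the quadratic form
\[
M(m)=\begin{cases}
\displaystyle\sum_{j<k}(m_j-m_k)^2\int_{\Gamma_j}\int_{\Gamma_k}K(x,y)g_j(x)g_k(y)\,ds_y\,ds_x,&\sigma<1,\\[8pt]
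\min\big\{\|\nabla z\|^2:\ z\in H^1(\Omega),\ z=m_j\text{ on }\Gamma_j\text{ for all }j\big\},&\sigma=1.
\end{cases}
\]
We have $M_{jk}<0$ for $j\ne k$. This is clear for $\sigma<1$. For $\sigma=1$, let $z_k$ be the minimizer for $m_j=\delta_{jk}$. It is positive off the segments and vanishes on $\Gamma_j$, so near $\Gamma_j$ it is subharmonic and not harmonic. The number $-M_{jk}$ is the mass of $\Delta z_k$ on $\Gamma_j$.

\begin{lemma}\label{config}
Let $B^0,Q^0,D^0$ be as in Proposition \ref{ode}. There are a configuration, positive numbers $\mu,\kappa_0,\lambda_0,\dots,\lambda_N$ and nonnegative functions $\vartheta_1,\dots,\vartheta_\ell\in C_c^\infty(\Omega)$ for which
\begin{equation}\label{coef}
B_{jk}=-\mu M_{jk}\frac{\lambda_j}{\lambda_k},\quad Q_{jk}=\frac{\mathsf Q_{jk}}{\lambda_k},\quad D_{jl}=\int_{\Gamma_j}f_j\,G\vartheta_l,\quad\frac1{\kappa_0\lambda_j}\int_{\Gamma_j}g_j
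\end{equation}
are as close as we wish to $B^0_{jk}$ $(j\ne k)$, $Q^0_{jk}$, $D^0_{jl}$ and $\delta_{j1}$, respectively.
\end{lemma}

\begin{proof}
We start with overlapping segments. Let $\Gamma_0$ be vertical, and let $\Gamma_1=\dots=\Gamma_N$ be horizontal, with one end at the midpoint of $\Gamma_0$. Choose distinct interior points $s_j\in\Gamma_j$ away from the junction, and smooth probability densities $\pi_j$ on $\Gamma_j$ supported near $s_j$. As the supports shrink, $E_j=\iint G\pi_j\pi_j\to\infty$, while $\iint G\pi_j\pi_k$ stays bounded for $j\ne k$. Set
\[
\kappa_0=(\min_jE_j)^{-1/2},\qquad f_j=\pi_j,\qquad g_k=\sum_jQ^0_{jk}\frac{\pi_j}{E_j}+\delta_{k1}\frac{\kappa_0}{|\Gamma_1|}.
\]
The zero entries of $Q^0$ ensure that $g_k$ is carried by $\Gamma_k$. By \eqref{line}, $\mathsf Q_{jk}\to Q^0_{jk}$, and clearly $\kappa_0^{-1}\int g_k\to\delta_{k1}$. Fix narrow supports, and let $\vartheta_l$ be a sufficiently fine mollification of the measure $\sum_jD^0_{jl}E_j^{-1}\pi_j\,ds$. Then $D$ is close to $D^0$, since $G(f_j\,ds)$ is continuous. Add very small constants to $f_j,g_j$ to make them positive, and normalize $f_j$.

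By \eqref{line}, all these quantities are continuous under translations of the segments. Translate $\Gamma_1,\dots,\Gamma_N$ vertically by small distinct amounts. Then move $\Gamma_0$ horizontally away from them by a small distance $d$. Denote by $\hat M$ the matrix of the resulting configuration. Finally, replace $g_j$ by $\lambda_jg_j$, where $\lambda_0=1$. After this replacement the last three expressions in \eqref{coef} do not depend on the $\lambda_j$, and they have the required values. It remains to treat $B$.

If $\sigma=1$, then $M=\hat M$. Take $\lambda_j=(\mu|\hat M_{j0}|)^{-1}$ for $j\ge1$. Then $B_{j0}=1$, and all other entries are $O(\mu)$ as $\mu\to0$.

If $\sigma<1$, then $M_{jk}=\lambda_j\lambda_k\hat M_{jk}$ for $j\ne k$. Take $\lambda_j=(\mu|\hat M_{j0}|)^{-1/2}$ for $j\ge1$. For distinct $j,k\ge1$ we get
\[
B_{j0}=1,\qquad B_{jk}=\hat M_{jk}/\hat M_{j0},\qquad B_{0k}=\mu|\hat M_{0k}|.
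\]
As $d\to0$, $\hat M_{jk}$ is unchanged, whereas $|\hat M_{j0}|\to\infty$ because $\int_0^1\!\int_0^1(s+s')^{-2-2\sigma}ds\,ds'=\infty$. So we choose first $d$ and then $\mu$ small.
\end{proof}

We fix these objects and thicken the segments. Let $\chi\in C_c^\infty(\R)$ be nonnegative, even and nonincreasing on $[0,\infty)$, with $\int\chi=\int\chi^2=1$. In Cartesian coordinates in which $\Gamma_j$ lies on the $x_1$-axis, define for small $h>0$
\[
\varphi_j(x)=h^{-1/2}\,\theta_h(x_1)\,\frac{f_j(x_1)}{g_j(x_1)}\,\chi\Big(\frac{f_j(x_1)\,x_2}{h\,g_j(x_1)^2}\Big).
\]
Here $0\le\theta_h\le1$ is a smooth unimodal cutoff, supported in the interior of $\Gamma_j$ and equal to $1$ at distance at least $h$ from its ends. The supports of the $\varphi_j$ are disjoint, and
\begin{equation}\label{moments}
\int\varphi_j^2\,dx_2=\theta_h^2f_j,\qquad h^{-1/2}\int\varphi_j\,dx_2=\theta_hg_j .
\end{equation}
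Let $\eta=h$ if $\sigma<1$, and $\eta=h^2$ if $\sigma=1$. Put
\[
\varphi=h+\sum_j\varphi_j,\qquad W=\frac{A\varphi}{\varphi},\qquad H=\frac\mu\eta(A-W),\qquad\cE(v)=\langle Hv,v\rangle .
\]
Then $H\ge0$ and $H\varphi=0$. We use the norms
\[
\|v\|_V^2=\|v\|^2+\cE(v),\qquad\|v\|_*=\|v\|+h^{-1/2}\big\|G|v|\big\|_\infty .
\]
From now on $C,c$ are independent of $h$, and $o(1)$ refers to $h\to0$. By \eqref{line} and \eqref{moments},
\begin{equation}\label{Qlim}
\|\varphi_j\|_*\le C,\qquad\langle\varphi_j^2,h^{-1/2}G\varphi_k\rangle\to\mathsf Q_{jk}.
\end{equation}

\begin{lemma}\label{spec}
{\rm(a)} Uniformly for $v\in D(A^{1/2})$,
\[
\Big\|v-\sum_j\langle v,\varphi_j\rangle\varphi_j\Big\|_*\le o(1)\|v\|_V .
\]
In particular $\|v\|_*\le C\|v\|_V$.

{\rm(b)} The first $N+1$ eigenvalues of $H$ are bounded as $h\to0$, and the next one, $\Lambda_h$, tends to $\infty$. The span of the first $N+1$ eigenfunctions has an orthonormal basis $\psi_0,\dots,\psi_N$ with
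\[
\|\psi_j-\varphi_j\|_*\to0,\qquad\langle H\psi_j,\psi_k\rangle\to\mu M_{jk}.
\]
\end{lemma}

\begin{proof}
(a) Write $v=\varphi z$ and $\cE=\cE(v)$. We shall find constants $c_j$ and functions $\rho_j,v_1$ such that
\begin{equation}\label{dec}
v=\sum_j(c_j+\rho_j)\varphi_j+v_1,\qquad\max_j\|\rho_j\|_\infty+h^{-1/2}\|v_1\|\le o(1)\Big(\max_j|c_j|+\cE^{1/2}\Big).
\end{equation}
This suffices. Indeed, by \eqref{Gu} and \eqref{Qlim}, $\|v-\sum c_j\varphi_j\|_*$ and $|\langle v,\varphi_j\rangle-c_j|$ are then bounded by the right side of the inequality in \eqref{dec}. In particular $|c_j|\le C\|v\|_V$.

\emph{The case $\sigma<1$.} Cut the support of $\varphi_j$ transversally into $O(1/h)$ consecutive cells $T_i$, of lengths between $2h$ and $4h$. Then $\int_{T_i}\varphi_j\asymp h^{3/2}$. Let $z_i$ and $c_j$ be the means of $z$, with weight $\varphi_j$, over $T_i$ and over the whole support. We have $K\ge ch^{-2-2\sigma}$ on $T_i\times(T_i\cup T_{i+1})$, so Lemma \ref{gsr} gives
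\begin{equation}\label{cells}
h^{3/2}\sum_i\int_{T_i}\varphi_j(z-z_i)^2+h^3\sum_i(z_i-z_{i+1})^2\le Ch^{3+2\sigma}\cE .
\end{equation}
Put $\rho_j=z_i-c_j$ on $T_i$. By the Cauchy--Schwarz inequality and the bound $\varphi_j\le Ch^{-1/2}$,
\[
\|\rho_j\|_\infty^2\le Ch^{2\sigma-1}\cE,\qquad\|\varphi_j(z-c_j-\rho_j)\|^2\le Ch^{1+2\sigma}\cE .
\]
Next, $K\ge c$ and $\varphi(x)\varphi(y)\ge h\varphi_0(y)$. Lemma \ref{gsr} and Jensen's inequality give $h^{3/2}\|z-c_0\|^2\le Ch\cE$, whence $\|hz\|^2\le Ch^2c_0^2+Ch^{3/2}\cE$. Since $\sigma>1/2$, \eqref{dec} holds with $v_1=hz+\sum_j\varphi_j(z-c_j-\rho_j)$.

\emph{The case $\sigma=1$.} In the coordinates $x_1$ and $\xi=f_jx_2/(hg_j^2)$, the measure $\varphi_j^2dx$ is comparable to $\theta_h(x_1)^2\chi(\xi)^2dx_1d\xi$. Both coordinate derivatives of $z$ are bounded by $C|\nabla z|$. A unimodal weight on an interval satisfies the Poincar\'e inequality with a constant that depends only on the length, as one sees by integrating from the mode. By tensorization, if $c_j$ is the mean of $z$ with weight $\varphi_j^2$,
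\begin{equation}\label{poinc}
\int\varphi_j^2(z-c_j)^2\le C\int\varphi_j^2|\nabla z|^2\le Ch^2\cE .
\end{equation}
Also $\|\nabla z\|^2\le\cE/\mu$, because $\varphi\ge h$. By the trace inequality, the measure $\varphi_0^2dx$ is bounded in the dual of $H^1(\Omega)$, so $\|z-c_0\|\le C\|\nabla z\|$. Thus \eqref{dec} holds with $\rho_j=0$ and $v_1=hz+\sum_j\varphi_j(z-c_j)$.

(b) We first show that if $\|v^h\|_V\le C$ and $\langle v^h,\varphi_j\rangle\to m_j$, then
\begin{equation}\label{liminf}
\liminf\cE(v^h)\ge\mu M(m).
\end{equation}
Let $z^h=v^h/\varphi$. The constants $c_j$ above tend to $m_j$. For $\sigma<1$, \eqref{cells} and the bound on $\rho_j$ give $\int h^{-1/2}\varphi_j(z^h-m_j)^2\to0$. Keeping only the terms $\varphi_j(x)\varphi_k(y)$, $j\ne k$, in Lemma \ref{gsr} yields \eqref{liminf}. For $\sigma=1$, $z^h$ is bounded in $H^1$. By \eqref{poinc} and the inequality $|z^h(x_1,x_2)-z^h(x_1,0)|^2\le|x_2|\int|\partial_2z^h|^2dx_2$, every weak limit has trace $m_j$ on $\Gamma_j$. Now \eqref{liminf} follows by lower semicontinuity.

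Conversely, let $z$ be a fixed smooth function that equals $m_j$ near $\Gamma_j$ for each $j$, and let $v^h=\varphi z=\sum m_j\varphi_j+hz$. If $\sigma<1$, then $\cE(v^h)\to\mu M(m)$, because the terms of Lemma \ref{gsr} that involve the constant part of $\varphi$ are $O(h^{3/2})=o(\eta)$. If $\sigma=1$, then $\cE(v^h)=\mu\|\nabla z\|^2$. This can be made arbitrarily close to $\mu M(m)$, since the ends of the segments have zero capacity.

By min-max, these test functions show that $N+1$ eigenvalues are bounded. By (a), $\|v\|\le o(1)\|v\|_V$ for $v$ orthogonal to all $\varphi_j$, so $\Lambda_h\to\infty$. Let $\Pi$ be the spectral projection onto the first $N+1$ eigenfunctions. The test functions satisfy $\|v^h-\Pi v^h\|^2\le C/\Lambda_h$, so $\|\Pi\varphi_j-\varphi_j\|\to0$. Orthonormalizing the $\Pi\varphi_j$ gives $\psi_j$ with $\|\psi_j-\varphi_j\|\to0$ and $\|\psi_j\|_V\le C$. Part (a) improves the convergence to $\|\cdot\|_*$. Finally, $\cE(\sum m_j\psi_j)\to\mu M(m)$: the lower bound is \eqref{liminf}, and the upper bound follows from $\cE(\Pi v^h)\le\cE(v^h)$.
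\end{proof}

\section{The vaccination regions and the global dynamics}\label{s:proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix the objects of Proposition \ref{ode}, and then those of Lemma \ref{config} with a sufficiently small error. We shall take $h$ small, and then $d_2$ small depending on $h$. Put
\[
\nu=\eta/\mu,\qquad\delta=\nu d_2,\qquad\tau=\delta t .
\]
Constants $C_h,c_h$ may depend on $h$. No constant depends on $d_2$ or on the solution. A prime denotes $d/d\tau$.

\textbf{Step 1. The regions.} Choose $R\in C_c^\infty(\Omega)$ equal to $r_j+\mu M_{jj}$ near $\Gamma_j$, and set
\[
R_J=R-\sum_{l\in J}G\vartheta_l,\qquad V_J=\nu^{-1}W+R_J,\qquad u_J=\bar u-\frac\delta{a_2}(d_1A+a)V_J .
\]
Then $\|u_J-\bar u\|_\infty\le C_h\delta$, so $0<u_J<U$ for small $\delta$. Moreover $u_J=u_\emptyset+\delta a_2^{-1}\sum_{l\in J}\vartheta_l$. A direct computation gives
\[
L_{u_J}(a_2+\delta V_J)=\beta b+\delta(u_J-\bar u)V_J,
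\]
and therefore $\|\beta G_{u_J}b-a_2-\delta V_J\|_\infty\le C_h\delta^2$.

Take a square grid. In each square $T\subset\Omega$ of the grid place disjoint rectangles of areas $U^{-1}\int_Tu_\emptyset$ and $\delta(a_2U)^{-1}\int_T\vartheta_l$, $1\le l\le\ell$. They fit because $u_{\{1,\dots,\ell\}}<U$. Let $O_0,O_1,\dots,O_\ell$ be the corresponding unions over $T$. As the mesh tends to zero, $U\chi_{\omega_J}\to u_J$ weakly-$*$ for all $J$.

Fix $J$. Write $L_\omega,G_\omega$ for the operators with $u=U\chi_{\omega_J}$, and let $S^\omega=G_\omega b$ be the disease-free state. By Lemma \ref{weak}, for small $\delta$ and then a fine mesh,
\begin{equation}\label{region}
\beta S^\omega=a_2+d_2W+\delta\tilde R,\qquad\|\tilde R-R_J\|_\infty<h,\qquad\|G_\omega-G\|_{L^2\to L^\infty}<h .
\end{equation}
These are the only properties of the region that we use.

Define $v$ and $q$ by
\begin{equation}\label{scaling}
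I=\frac{\delta}{\beta a_2h^{1/2}}\,v,\qquad S=S^\omega-\frac\delta\beta\,q .
\end{equation}
Then \eqref{sys} becomes
\begin{equation}\label{vq}
v'+Hv=(\tilde R-q)v,\qquad\delta q'+L_\omega q=\frac{\beta S}{a_2}h^{-1/2}v .
\end{equation}
We have $\beta S=a_2+\delta(\nu^{-1}W+\tilde R-q)$. Hence $\zeta=q-h^{-1/2}G_\omega v$ satisfies
\begin{equation}\label{zeta}
\zeta'+\delta^{-1}L_\omega\zeta=\mathsf g_2:=h^{-1/2}\Big[a_2^{-1}(\nu^{-1}W+\tilde R-q)v+G_\omega Hv-G_\omega\big((\tilde R-q)v\big)\Big].
\end{equation}
The operator $G_\omega H$ extends to $L^2$ with norm at most $C_h$. So $\mathsf g_2$ is the sum of a linear map of $v\in L^2$ and a bilinear map of $(q,v)\in L^\infty\times L^2$, both with values in $L^2$. Their norms are at most some $\Gamma_h\ge1$ that is independent of $\delta$.

\textbf{Step 2. The equation for the slow variables.} Write $v=\sum_jm_j\psi_j+v^\perp$, with $v^\perp$ orthogonal to the $\psi_j$, and put $w=(v^\perp,\zeta)$. Let $\cX$ be the Hilbert space of such pairs, with
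\[
\|w\|_\cX^2=\|v^\perp\|^2+\Gamma_h^{-2}\|\zeta\|^2,\qquad\cL=\operatorname{diag}(H,\delta^{-1}L_\omega).
\]
For small $\delta$ we have $\cL\ge\Lambda_h$ and $\delta^\alpha\Gamma_h\le1$. By \eqref{Gu} and $\alpha>1/2$, it follows that $\|v^\perp\|_V+\|\zeta\|_\infty\le C\|w\|_\alpha$. Lemma \ref{spec} and \eqref{region} then give
\begin{equation}\label{qbound}
\|v\|_V+\|v\|_*+\|q\|_\infty\le C(|m|+\|w\|_\alpha).
\end{equation}
Thus \eqref{vq}--\eqref{zeta} is equivalent to $m'=\mathsf f(m,w)$, $w'+\cL w=\mathsf g(m,w)$, where
\[
\mathsf f_j=-\sum_k\langle H\psi_j,\psi_k\rangle m_k+\langle(\tilde R-q)v,\psi_j\rangle,\qquad\mathsf g=\big((1-\Pi)(\tilde R-q)v,\ \mathsf g_2\big).
\]
These are quadratic polynomials on $\R^{N+1}\times\cX^\alpha$ whose coefficients are bounded \emph{independently of $h$ and $\delta$}. Also
\begin{equation}\label{gbound}
\|\mathsf g\|_\cX\le C(1+\|q\|_\infty)\|v\| .
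\end{equation}
By \eqref{moments}, \eqref{Qlim}, \eqref{region} and Lemma \ref{spec}(b), the coefficients of $\mathsf f_j(m,0)$ converge, as $h\to0$, to those of
\[
-\mu(Mm)_j+m_j\Big(\int_{\Gamma_j}f_jR_J-\sum_k\mathsf Q_{jk}m_k\Big).
\]
In the variables $y_j=\lambda_jm_j$, this is the field $F_J$ of \eqref{LV} with the coefficients \eqref{coef}.

\textbf{Step 3. Bounds that are uniform in $d_2$.} Consider any admissible solution. The inequalities in this step and the next hold for all sufficiently large times.

The right side of the equation for $q$ is nonnegative, so $q\ge-1$. Hence $v'\le-\nu^{-1}Av+C_hv$, and \eqref{ultra} gives
\begin{equation}\label{smooth}
\|v(\tau+1)\|_\infty\le C_h\|v(\tau)\|_{L^1}.
\end{equation}
Adding and integrating the equations \eqref{sys} gives $\|I\|_{L^1}\le C$. So $\|I\|_\infty\le C_h$ by \eqref{smooth}, and the first equation of \eqref{sys} yields $c_h\le S\le C$.

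Let $\Phi=\int\varphi v$. Since $H\varphi=0$,
\begin{equation}\label{Phi}
\Phi'=\int(\tilde R-q)\varphi v\le C\Phi .
\end{equation}
For small $\delta$, in the original time $t$, it follows that $\Phi\ge\Phi(t)/2$ on $[t-2,t]$. Apply Duhamel's formula to $q$, and keep only the source on $[t-2,t-1]$. The lower bounds for $S$ and for the heat kernel give $q\ge c_h\Phi-1$. Then \eqref{Phi} improves to $\Phi'\le(C-c_h\Phi)\Phi$, so $\Phi\le C_h$.

Since $\varphi\ge h$, \eqref{smooth} and \eqref{vq} now give $\|v\|_\infty+\|q\|_\infty\le C_h$. Thus $\|\mathsf g_2\|\le C_h$, and \eqref{zeta} gives $\|\zeta\|_\infty\le C_h\delta\le1$ for small $\delta$.

\textbf{Step 4. Bounds that are uniform in $h$.} Let $\mathcal M=h^{-1/2}\int v$. By \eqref{Gu} and Step 3, $q\ge c\mathcal M-1$. Hence
\[
\tfrac12(\|v\|^2)'+\cE(v)\le(C-c\mathcal M)\|v\|^2 .
\]
Since $\varphi_j\le Ch^{-1/2}$, Lemma \ref{spec}(a) gives $\|v\|^2\le C\mathcal M^2+o(1)\cE(v)$. We distinguish the cases $c\mathcal M\ge C+1$ and $c\mathcal M<C+1$. In both we obtain $\frac12(\|v\|^2)'+\|v\|^2\le C$. Therefore $|m|\le\|v\|\le C_0$, with $C_0$ independent of $h$.

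By Step 3 and \eqref{gbound}, $\limsup\|w\|_\alpha$ is finite. The variation of constants formula, \eqref{qbound} and \eqref{gbound} give
\[
\limsup\|w\|_\alpha\le C\Lambda_h^{\alpha-1}\big(1+\limsup\|w\|_\alpha\big).
\]
So $\limsup\|w\|_\alpha=o(1)$. Also $m_j=\langle v,\psi_j\rangle\ge-o(1)$, because $v\ge0$ and $\varphi_j\ge0$.

Next we exclude extinction. The largest eigenvalue of $\tilde R-H$ is at least
\[
\langle(\tilde R-H)\psi_0,\psi_0\rangle=r_0-\sum_{l\in J}D_{0l}+o(1)\ge1 .
\]
Let $\phi>0$ be the corresponding eigenfunction. Then $\langle v,\phi\rangle>0$ and $\langle v,\phi\rangle'\ge(1-\|q\|_\infty)\langle v,\phi\rangle$. Since $v$ is bounded, we must have $\limsup\|q\|_\infty\ge1$. By \eqref{qbound}, $\limsup|m|\ge2\rho_0$ for some $\rho_0>0$ independent of $h$.

Thus every admissible solution comes, at arbitrarily large times, within $o(1)$ of the compact set
\[
\cK=\{y\ge0:\ \rho_0\le|m|\le C_0\},
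\]
which does not depend on $h$.

\textbf{Step 5. The invariant manifold.} Let $R_*,\theta_*$ be given by Proposition \ref{ode} for this $\cK$. Cut off $\mathsf f,\mathsf g$ smoothly outside a fixed set $\{|m|\le C_2,\ \|w\|_\alpha\le1\}$, where $C_2>C_0$ and the ball $\{|m|\le C_2\}$ contains $\{|y|\le R_*\}$. The resulting $C^2$ norms are bounded independently of $h$, and $\Lambda_h\to\infty$. Lemma \ref{IM} therefore gives an invariant graph $w=\Xi(m)$ with $\|\Xi\|_{C^1}=o(1)$.

Let $Z$ be the field $\mathsf f(m,\Xi(m))$, written in the variables $y$. By Step 2, $\|Z-F_J\|_{C^1(|y|\le R_*)}\le\theta_*$ for small $h$. Proposition \ref{ode} provides $\Upsilon$ and $Y$. Define $\Theta(p)$ by $y=\Upsilon(p)$, $w=\Xi(m)$ and \eqref{scaling}. It is a $C^1$ map into $L^\infty(\Omega)^2$, because $D(A^\alpha)\subset L^\infty$. It is an embedding, because $p$ is a continuous linear function of $\Theta^I(p)$. Its image lies where the cutoff is inactive, which proves (i).

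By Step 4, every admissible solution eventually remains where the cutoff is inactive. By Lemma \ref{IM} it converges exponentially to an orbit on the graph of $\Xi$. By Step 4 again, that orbit comes within $\theta_*$ of $\cK$. Proposition \ref{ode}(b) now proves (ii).

By \eqref{Gu}, $h^{-1/2}\|\cdot\|_{L^1}\le C\|\cdot\|_*$. So on the image of $\Theta$,
\[
h^{-1/2}\int v=\sum_j\frac{y_j}{\lambda_j}\int_{\Gamma_j}g_j+o(1).
\]
Here $y\in\cK_1$, and $\cK_1$ was fixed before Lemma \ref{config} was applied. The last approximation in that lemma gives (iv), with $\kappa=\nu\kappa_0/(\beta a_2)$.

\textbf{Step 6. Stability and positivity.} Initial data that are close in $L^\infty$ give solutions that are close in $\R^{N+1}\times\cX^\alpha$ at time $1$. The stability assertion in (iii) thus follows from the estimate in Lemma \ref{IM} and from Proposition \ref{ode}(a).

Consider now the image of an orbit that lies in $\cB$ for all real times. Along it we have $m_j\ge c$, $\|q\|_\infty\le C$ and $\|v-\sum m_j\varphi_j\|=o(1)$. It follows that $\|\varphi_j\chi_{\{v<0\}}\|=o(1)$. So the negative part $v^-$ satisfies $\langle v^-,\varphi_j\rangle\le o(1)\|v^-\|$, and Lemma \ref{spec}(a) gives $\|v^-\|^2\le o(1)\cE(v^-)$. Testing \eqref{vq} with $-v^-$, and using $\langle Hv^+,v^-\rangle\le0$, we obtain for small $h$
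\[
\tfrac12(\|v^-\|^2)'\le-\cE(v^-)+C\|v^-\|^2\le-\|v^-\|^2 .
\]
Since $v$ is bounded on the whole real line, $v^-=0$. As $v\not\equiv0$, positivity of the heat kernel gives $I>0$. Finally, $S$ is a bounded solution of $\partial_tS+(L_\omega+\beta I)S=b$ for all real $t$, so $S>0$.

There are finitely many $J$, so one $h$ serves for all of them. Fixing it determines $\nu$, $\kappa$ and $d_*$.
\end{proof}

\section{Consequences and discussion}\label{s:disc}

\begin{corollary}\label{cor}
Under the model assumptions, each of the following occurs for all sufficiently small $d_2$. The bound on $d_2$ and the constant $\kappa>0$ depend on the prescribed data.
\begin{enumerate}
\item[(a)] Given $k\ge1$, there is a region for which \eqref{sys} has exactly $2k-1$ endemic equilibria. Exactly $k$ of them are asymptotically stable, and every admissible solution converges to an endemic equilibrium.
\item[(b)] There is a region for which the endemic equilibrium is unique and unstable, and there is an orbitally asymptotically stable positive periodic solution. Every admissible solution converges to one of the two.
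\item[(c)] Given a smooth Anosov flow on a closed manifold, there is a region for which \eqref{sys} has an asymptotically stable set of positive solutions on which the flow is orbit equivalent to the given one.
\item[(d)] Given $\varepsilon>0$ and an arbitrary positive function $\mathcal P$ on the subsets of $\{1,\dots,\ell\}$, there are disjoint sets $O_0,\dots,O_\ell$ such that, for every $J$, the region $\omega_J$ has a globally asymptotically stable endemic equilibrium $(S_J,I_J)$ with
\[
\Big|\frac1{\kappa d_2}\int_\Omega I_J\,dx-\mathcal P(J)\Big|<\varepsilon .
\]
In particular, for any given factor there are regions $\omega\subset\omega'$ such that the limiting prevalence for $\omega'$ exceeds that for $\omega$ by more than that factor.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{main}(i)--(iii), the endemic equilibria are exactly the images of the zeros of $Y$. For (a), take $n=1$ and an inward field with $2k-1$ simple zeros. For (b), take a planar field with one hyperbolic source and one hyperbolic cycle that attracts all other points. For (c), embed the manifold in the interior of a ball of large dimension, and extend the flow to an inward field for which the manifold is a normally attracting hyperbolic set. All these features persist under $C^1$-small perturbations. For (d), take $n=1$ and $X_J(p)=\mathcal P(J)-p$, and use Theorem \ref{main}(iv).
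\end{proof}

Part (d) shows that no general rule links the value of vaccinating a district to the choices made for the other districts. Neither monotonicity nor diminishing returns holds in general, even when every selection leads to a single stable outcome.

Some restriction on $d_2$ is unavoidable, as the following comparison argument shows.

\begin{proposition}\label{large}
Let $d_2\ge d_1a_2/a_1$ and $\omega\subset\omega'$. If $(S,I)$ and $(S',I')$ are endemic equilibria for $\omega$ and $\omega'$, then $I'\le I$. In particular, each region has at most one endemic equilibrium.
\end{proposition}

\begin{proof}
The equilibria are positive and continuous on $\bar\Omega$, and $S<S^\omega$. Put $\theta=d_2/d_1$ and $\varrho=\theta(a_1+U\chi_\omega)-a_2\ge0$. Adding the two equations gives
\[
L_\omega(S+\theta I-S^\omega)=\varrho I,\qquad L_\omega(S'+\theta I'-S^\omega)\le\varrho I' .
\]
Suppose that $s=\max I'/I>1$, and that the maximum is attained at $x_0$. Then $S'+\theta I'-S^\omega\le s(S+\theta I-S^\omega)$. At $x_0$ this gives $S'-S^\omega\le s(S-S^\omega)<S-S^\omega$. On the other hand, $sI-I'\ge0$ vanishes at $x_0$, so $A(sI-I')(x_0)\le0$ by the positive maximum principle. The equations for $I$ and $I'$ then give $S(x_0)\le S'(x_0)$, a contradiction. Uniqueness follows by taking $\omega'=\omega$.
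\end{proof}

\subsection*{Scope of the results}
The regions that we construct are finely structured, and their area is close to the critical value $\bar u|\Omega|/U$. Their prevalence is of order $d_2$, far below the unvaccinated level, so the theorem is consistent with the mitigation observed in \cite{Ahmad}. It concerns the infection that remains when a regional campaign falls just short of elimination. Since only the open conditions \eqref{region} were used, the conclusions survive any change of the regions on a set of sufficiently small measure. For example, when $\ell=0$ the region may be taken connected with smooth boundary.

We give no numerical value for $d_*$, and we make no claim about the particular value of $d_2$ simulated in \cite{Ahmad}. The condition $\sigma>1/2$ enters in two essential ways. It makes the potential of a segment bounded, as in \eqref{line}. It also makes mixing along a thin focus faster than exchange between foci, which is the factor $h^{2\sigma-1}$ in Lemma \ref{spec}. We do not know whether Theorem \ref{main} holds for $\sigma\le1/2$.

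\end{document}
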